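\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}

\title{Limits of Variance-Based Graph Exploration for Multi-agent Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked agents can avoid counting visits by using the variance of their neighbours' Q-values as an exploration signal. This paper determines how much exploration that signal can support when the estimates are statistically accurate and at least one of them is optimistic. With two estimates in a neighbourhood, the mean and variance give square-root regret with polynomial dependence on the problem size. With three or more, \emph{every} policy that learns about its actions only through the mean and variance can be made to suffer linear regret for a number of episodes exponential in the horizon $H$. This remains true when the two statistics are exact posterior moments. We also find the exact exponent for higher moments. With $A$ actions and the first $p$ moments, for even $p$, the worst-case number of episodes is $A^{2H/p}$ up to lower-order terms in the exponent. In the worst case, the variance is therefore no better than uniformly random search. Finally, we characterize the convex indices whose greedy policies explore efficiently. The neighbourhood maximum is one of them.
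\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent can only learn about the parts of its environment that it reaches. When rewards are sparse, reaching an informative state may take a long sequence of specific actions, which random dithering finds only after exponentially many trials. A strategy that avoids this cost is said to explore \emph{deeply} \cite{boot}. The standard method, for single agents and for networks, is to add a count-based bonus to the Bellman update \cite{azar,lidard}. Counts, however, are of little use when states are continuous.

Zhaikhan and Sayed \cite{gea} proposed a substitute for multi-agent RL. In their Graph Exploration Algorithm (GEA), every agent runs ordinary Q-learning. When choosing an action, it adds the standard deviation of its neighbours' Q-values to its own estimate. The same signal is popular in single-agent deep RL, with an ensemble in place of the neighbourhood \cite{ucbq,sunrise,ids}. The hope is that disagreement about a remote state travels backwards through each agent's Bellman updates, so that following the variance leads to its source. The guarantee in \cite{gea} is asymptotic, and the evidence for deep exploration is experimental.

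In this work, we ask whether the variance carries enough information to guide deep exploration at all. We allow any randomized policy, with any schedule, provided that it learns the consequences of its actions only through the moments of the neighbours' Q-values. The answer changes abruptly with the size of the neighbourhood. For two estimates, the mean and variance suffice. For three or more, no policy avoids an exponential cost. A variant of the construction defeats the Boltzmann policy of GEA at every temperature.

Higher moments help only by a factor in the exponent. For every even $p$, we give a policy that uses $p$ moments and needs $A^{2H/p}$ episodes times a polynomial. We also prove that the constant $2$ cannot be lowered. For $p=2$, this is the cost $A^H$ of trying action sequences at random.

The obstruction comes from the way independent learners bootstrap. Each agent maximizes over actions separately, so the vector of state values is an entrywise maximum of vectors of Q-values. Such a maximum can have a larger variance than every vector that enters it. An action that leads to a later choice may then look as uncertain as an action that leads to the disputed state, although it reveals less. We show that a convex optimistic index gives an efficient greedy policy exactly when it is free of this effect.

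Our lower bounds concern the signal in an ideal form. The agents start from exact Q-functions of models that differ only in the final rewards, and one of the models is correct. The bounds exclude any efficiency guarantee that rests only on the accuracy and optimism of the estimates. They do not describe a typical run from independent random tables, and they do not contradict asymptotic convergence.

\section{Related work}

The regret guarantees for parallel MDPs in \cite{lidard,dubey} place a bonus inside the Bellman update. Uncertainty estimates can be propagated in a similar way \cite{ube,tdu}. These methods compute an additional quantity that points towards unexplored states, and our lower bounds do not apply to them. We study the other design, in which the spread of the Q-values enters only the choice of action \cite{gea,ucbq}.

The closest negative result is due to Janz \emph{et al.} \cite{janz}. They showed that sampling Q-values independently from symmetric marginals fails on a binary tree, so propagating uncertainty does not rescue that sampler. Their argument leaves open whether another use of the same marginals, such as an upper confidence index, succeeds. To our knowledge, no earlier lower bound covers all uses of the mean and variance, or quantifies the value of further moments.

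Several other summaries of uncertainty are known to work. One posterior sample per episode gives polynomial Bayesian regret for every prior \cite{psrl}, and one randomized value function gives a worst-case bound \cite{russo}. O'Donoghue \cite{klearn} obtains a Bayesian bound from exponential moments. Cassel and Rosenberg \cite{qom} recently obtained minimax optimal regret without count bonuses by using a quantile of an ensemble. Acting on the maximum of several Q-functions appears in \cite{gpi}. The sufficiency half of our Theorem~\ref{thm:index} adapts the usual optimism argument \cite{azar} to indices of this kind.

\section{Markov Decision Process (MDP)}

The agents act in identical copies of an episodic MDP with horizon $H$, $A$ actions, and $S$ states in total. Each state belongs to one step $h\in\{1,\dots,H\}$, and every episode starts at $s_1$. Action $a$ at state $s$ gives a reward with mean $r(s,a)\in[-1,1]$ and leads to a state of the next step drawn from $\cP(\cdot|s,a)$. We write $\cP f(s,a)$ for the mean of $f$ at the next state, which is zero at step $H$. The optimal values satisfy
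\begin{equation}
Q^\star=r+\cP V^\star,\qquad V^\star(s)=\max_a Q^\star(s,a).
\end{equation}
The episodes of all agents are numbered consecutively by $n=1,\dots,T$, so that $T$ is the total experience of the network. The regret is
\begin{equation}
\Reg(T)\triangleq T\,V^\star(s_1)-\E\sum_{n=1}^T\sum_{h=1}^H r(s_{n,h},a_{n,h}).
\end{equation}

\subsection{Independent Q-estimates}

We consider one neighbourhood of $N$ agents, which is the whole network when the graph is complete. Before episode $n$, agent $\ell$ holds a table $\widehat Q_{\ell,n}$, with state values $\widehat V_{\ell,n}(s)\triangleq\max_a\widehat Q_{\ell,n}(s,a)$. We collect these numbers over $\ell$ into vectors $\bQ_n(s,a)$ and $\bV_n(s)$ in $\mathbb{R}^N$. If $\vee$ denotes the entrywise maximum, then
\begin{equation}
\label{eq:vee}
\bV_n(s)=\bigvee_a \bQ_n(s,a).
\end{equation}
As in Q-learning, each agent bootstraps from its own table. We therefore measure accuracy by the largest Bellman residual,
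\begin{equation}
e_n(s,a)\triangleq\max_\ell\big|\big(\widehat Q_{\ell,n}-r-\cP\widehat V_{\ell,n}\big)(s,a)\big|.
\end{equation}
For $q\in\mathbb{R}^N$, we write $\overline q$ for the mean of its entries, and $\sigma^2(q)\triangleq\frac{1}{N-1}\sum_\ell(q_\ell-\overline q)^2$.

\section{Exploration Strategy}

Under GEA \cite{gea}, agent $k$ draws its action with probability
\begin{equation}
\label{eq:gea}
\eta_{k,n}(a|s)\propto\exp\Big(\beta\big[\widehat Q_{k,n}(s,a)+\lambda\,\sigma(\bQ_n(s,a))\big]\Big),
\end{equation}
where $\lambda=1$ and $\beta$ is adapted to the state. The ensemble rule of \cite{ucbq} maximizes $\overline{\bQ}_n(s,a)+\lambda\sigma(\bQ_n(s,a))$. To separate the signal from the formula in which it is used, let $M_n$ be the table of the empirical moments
\begin{equation}
m_i(s,a)\triangleq\frac1N\sum_{\ell=1}^N\widehat Q_{\ell,n}(s,a)^i,\qquad i=1,\dots,p,
\end{equation}
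at all states and actions.

\begin{definition}[\textbf{Moment policy}]
\label{def:moment}
A behavioral policy is a \emph{$p$-moment policy} if its action at step $h$ of episode $n$ is a function of:
\begin{enumerate}
\item $n$ and a random seed shared by all agents and episodes;
\item the tables $M_1,\dots,M_n$;
\item the states and actions at steps up to $h$, and the rewards at steps before $h$, observed so far in any episode.
\end{enumerate}
\end{definition}

The function is arbitrary. It may use local visit counts, and it may correlate its choices along an episode. The restriction is that whatever happens \emph{after} an action can influence later choices at that step only through the moments. Without such a restriction, the policy could ignore its neighbours and run a separate learning algorithm.

Our upper bound uses the following measure of disagreement, for even $p$:
\begin{equation}
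D(q)\triangleq\Big(\frac1{N^2}\sum_{k,\ell}(q_k-q_\ell)^p\Big)^{1/p}.
\end{equation}
By the binomial theorem, $D^p=\sum_{i=0}^p(-1)^i\binom pi m_im_{p-i}$ with $m_0=1$. Hence Algorithm~\ref{alg} is a $p$-moment policy.

\begin{algorithm}
\caption{Exploration with $p$ moments.}
\label{alg}
\For{$n=1,\dots,T$}{
 receive the neighbours' current estimates\;
 with probability $\epsilon$, draw $h_0$ uniformly from $\{1,\dots,H\}$, and otherwise set $h_0=H+1$\;
 at steps $h<h_0$, take an action maximizing $\overline{\bQ}_n(s,a)$\;
 at steps $h\ge h_0$, take an action maximizing $D(\bQ_n(s,a))$\;
}
\end{algorithm}

\subsection{Index policies}

An \emph{index} is a convex, positively homogeneous function $I:\mathbb{R}^N\to\mathbb{R}$ such that $I(q+b\one)=I(q)+b$ for every real $b$. Its \emph{greedy policy} maximizes $I(\bQ_n(s,a))$ over $a$. Examples, for $\lambda\ge0$, are $\overline q+\lambda\sigma(q)$, the GEA index $q_k+\lambda\sigma(q)$, and $\max_\ell q_\ell$. We set $L_I\triangleq\max\{I(q):\|q\|_\infty\le1\}$.

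\section{Analysis and Discussions}

We do not fix the method by which the tables are updated. We require only the two properties on which regret analyses usually rest, and call estimates that have both \emph{admissible}. Let $c_n(s,a)$ be the number of visits to $(s,a)$ before episode $n$.

\begin{assumption}[\textbf{Accuracy}]
\label{as:acc}
For a constant $B$ and all $n,s,a$, we have $e_n(s,a)\le B/\sqrt{1+c_n(s,a)}$.
\end{assumption}

\begin{assumption}[\textbf{One optimistic agent}]
\label{as:opt}
For all $n$, we have $\max_\ell\widehat V_{\ell,n}(s_1)\ge V^\star(s_1)$.
\end{assumption}

\begin{theorem}[\textbf{Insufficiency of the mean and variance}]
\label{thm:three}
There is an absolute constant $c_0>0$ with the following property. For every $N\ge3$, $H\ge2$, and $2$-moment policy, there are an MDP with $A=512$ and $S\le H(H+3)$, and admissible estimates with $B=1$, such that
\begin{equation}
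\label{eq:lower}
\Reg(T)\ge T/2\quad\text{for all }T\le e^{c_0H}/4.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}. At most states of the MDP, all actions have the same mean and variance. One of them advances safely towards the disputed rewards, while the others risk ending the search.
\end{proof}

The failure is not caused by poor estimates. In the construction, each table is the optimal Q-function of one of three MDPs, and these MDPs differ only in rewards that have not been observed. Take $N=3$ and place the uniform prior on them. The empirical moments are then the \emph{exact posterior} moments of $Q^\star$, and the proof gives Bayesian regret at least $T/8$ over the same range of $T$. By contrast, a single posterior sample per episode is enough for every prior \cite{psrl}.

Policy \eqref{eq:gea} also uses the agent's own estimate, so it needs a separate statement.

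\begin{theorem}[\textbf{The Boltzmann policy of GEA}]
\label{thm:gea}
For every $N\ge3$ and $H\ge2$, there are an MDP of the same size and admissible estimates with $B=1$ such that \eqref{eq:lower} holds when the agents follow \eqref{eq:gea}. The parameters $\lambda\ge1$ and $\beta\in[0,\infty]$ may depend arbitrarily on the agent, the state, and the history.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

In this MDP, one agent holds $Q^\star$ from the start. It would act optimally if it dropped the bonus and acted greedily. Both theorems also hold on a ring whose size is a multiple of three, with each neighbourhood consisting of an agent and the two adjacent agents. Assigning the three tables cyclically gives every neighbourhood the same moments. Since $T$ counts all episodes, $K$ agents shorten the wait by a factor of only $K$.

We have not optimized the constants $512$ and $c_0$. For larger neighbourhoods, the exponent can be found exactly, for every number of actions.

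\begin{theorem}[\textbf{Exact exponent for $p$ moments}]
\label{thm:p}
Let $p\ge2$ be even and let $A\ge2$.

\emph{(a)} Fix $\delta\in(0,1)$. For all sufficiently large $H$, there are $N$ and $S$, bounded by a polynomial in $H$, such that for every $p$-moment policy some MDP with $S$ states and some admissible estimates with $B=2$ give
\begin{equation}
\Reg(T)\ge T/2\quad\text{for all }T\le A^{(2-\delta)H/p}.
\end{equation}
The polynomial and the threshold on $H$ depend only on $p$, $A$, and $\delta$.

\emph{(b)} Let $\Lambda\triangleq B^2SAH\,N^{2/p}A^{2H/p}$. For every MDP and all admissible estimates, Algorithm~\ref{alg} with $\epsilon=\min\{1,(\Lambda/T)^{1/3}\}$ satisfies
\begin{equation}
\Reg(T)\le 12H\Lambda^{1/3}T^{2/3}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:p}.
\end{proof}

By part (b), the regret per episode becomes small after $A^{2H/p}$ episodes times a polynomial factor. By part (a), no policy achieves a smaller exponent. The MDP in part (a) has deterministic transitions. The next result identifies the statistics that can replace the variance in a greedy policy.

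\begin{theorem}[\textbf{Indices that explore deeply}]
\label{thm:index}
Consider the following conditions on an index $I$, for all $q,q'\in\mathbb{R}^N$:
\begin{align}
I(q)&\ge\max_\ell q_\ell,\label{eq:c1}\\
I(q\vee q')&\le\max\{I(q),I(q')\}.\label{eq:c2}
\end{align}
If both hold, then for every MDP and all admissible estimates the greedy policy satisfies
\begin{equation}
\label{eq:sqrt}
\Reg(T)\le 2L_IB\sqrt{SAHT}.
\end{equation}
If either fails, there is $c>0$, depending only on $I$, such that for every $H\ge2$ some MDP with $A=3$ and $S\le2H$ and some admissible estimates with $B=1$ give $\Reg(T)\ge cT$ for all $T\le ce^{cH}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

The index $\max_\ell q_\ell$ satisfies both conditions with $L_I=1$. It uses the same messages as GEA and requires no counts. When $N\le p$, Newton's identities recover the unordered entries of $q$ from its first $p$ moments, so its greedy policy is a $p$-moment policy. In particular, for $N=2$,
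\begin{equation}
\max\{q_1,q_2\}=\overline q+\sigma(q)/\sqrt2 .
\end{equation}
Thus the mean and variance achieve \eqref{eq:sqrt} for $N=2$, and the threshold $N\ge3$ in Theorem~\ref{thm:three} is sharp.

\subsection{Continuous states and function approximation}

A table is a linear model with one-hot features. The lower bounds therefore apply to agents that exchange parameter vectors, even when the model represents $Q^\star$ exactly. On the positive side, the proof of \eqref{eq:sqrt} uses the finiteness of the state space only in its last line. In any state space, under Assumption~\ref{as:opt}, the regret of the neighbourhood maximum is at most the expected sum of the residuals $e_n$ at the visited pairs.

\section{An Illustrative Example}

The basic effect can be checked by hand in the discounted setting of \cite{gea}, with ordinary Q-learning. Take one state, discount factor $0.99$, and three actions that all return to that state. Actions $a_1$ and $a_2$ pay $1$, while action $w$ (``wait'') pays $0$. Three agents hold the values
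\begin{align*}
\bQ(a_1)&=(1,\tfrac12,0),&\sigma&=0.5,\\
\bQ(a_2)&=(\tfrac12,1,0),&\sigma&=0.5,\\
\bQ(w)&=0.99\,(1,1,0),&\sigma&\approx0.572.
\end{align*}
For the first two agents, the GEA index of $w$ is about $1.562$, against $1.5$ for the best alternative. For the third, it is about $0.572$, against $0.5$. Greedy agents therefore all wait. Their temporal-difference errors are zero, so no table changes and they wait forever. All of their disagreement about $w$ is inherited from $a_1$ and $a_2$, and playing $w$ cannot reduce it.

A randomized policy escapes from this example in a few steps. The constructions in the appendices ensure that an escape requires a number of lucky choices proportional to $H$.

\section{Conclusion}

The mean and variance of independently bootstrapped Q-values guarantee deep exploration for two estimates and fail to do so for three. With $p$ moments, the worst-case exponent is $2H/p$, while the neighbourhood maximum removes the exponential cost. Two questions remain open. First, a particular random initialization and update rule might keep the tables away from our hard configurations. A proof would have to use more than accuracy and optimism. Second, for $p\ge3$, we do not know whether exponential cost already begins at $N=p+1$.

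\appendices

\section{Proof of Theorems \ref{thm:three} and \ref{thm:gea}}
\label{app:three}

A \emph{fork} is a state with one \emph{good} action and $A-1$ identical \emph{decoy} actions. A \emph{labelling} specifies which action is good at each fork. In the \emph{frozen process}, the agents never change their tables.

\begin{lemma}
\label{lem:blind}
Suppose that at every fork all actions have the same first $p$ moments. Draw the good actions independently and uniformly, and run a $p$-moment policy in the frozen process. Let $\mathcal G_h$ be generated by the seed, the labels at steps before $h$, and the environment's randomness at steps before $h$ in all episodes. Then $s_{n,h}$ and $a_{n,h}$ are $\mathcal G_h$-measurable. If $s_{n,h}$ is a fork, then $a_{n,h}$ is good with probability $1/A$ given $\mathcal G_h$.
\end{lemma}
\begin{proof}
The moment table is constant and does not depend on the labelling. Measurability follows from Definition~\ref{def:moment} by induction on $h$ and, for fixed $h$, on $n$. The labels at step $h$ are independent of $\mathcal G_h$.
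\end{proof}

Split the agents into groups I and II, each of size $\lfloor N/3\rfloor$, and a group III containing the rest. Then $u\triangleq\lfloor N/3\rfloor/N\in[\frac15,\frac13]$. A triple denotes the vector that takes those three values on the three groups. Let $z(t)\triangleq(1,t,0)$. Its mean and its variance, normalized by $N$, are
\begin{equation}
m(t)=u(1+t),\qquad \varsigma(t)^2=u(1+t^2)-m(t)^2.
\end{equation}
For $t\in[\frac34,1]$, we have $t-m(t)\ge\frac16$ and $\varsigma(t)\le\frac12$. Hence
\begin{equation}
\label{eq:slope}
\varsigma'(t)=u\,(t-m(t))/\varsigma(t)\ge 1/15.
\end{equation}

\begin{lemma}
\label{lem:split}
Let $\frac34\le y<t\le\frac78$. For each of the two requirements below, there are $x\in[t,1]$, $\kappa\in(0,1)$, and $b\in[-1,0]$ such that $X\triangleq b\one+\kappa z(x)$ meets that requirement and
\begin{equation}
\label{eq:split}
X\vee z(y)=z(t),\qquad \min\{x-t,\,1-\kappa\}\ge\frac{t-y}{50}.
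\end{equation}
\emph{(i)} $X$ and $z(y)$ have the same mean and variance.

\noindent\emph{(ii)} $X_k+\lambda\sigma(X)>z_k(y)+\lambda\sigma(z(y))$ for all $k$ and $\lambda\ge1$.
\end{lemma}
\begin{proof}
(i) For $x\in[y,1]$, set $\kappa=\varsigma(y)/\varsigma(x)\le1$ and $b=m(y)-\kappa m(x)$. This matches the mean and the variance. The ratio $m/\varsigma$ increases on $[0,1]$, because $(1+x^2)/(1+x)^2$ decreases there. Therefore $-1\le b\le0$. So the first entry of $X$ is at most $1$ and the third is at most $0$. The second is
\begin{equation}
\mu(x)=m(y)+\kappa\,(x-m(x)).
\end{equation}
Clearly $\mu(y)=y$. Replacing the entries $1$ and $y$ of $z(y)$ by their average cannot raise the variance, so $\varsigma(y)\ge\frac{1+y}2\varsigma(1)$. It follows that
\[
\mu(1)\ge u(1+y)+\tfrac{1+y}{2}(1-2u)=\tfrac{1+y}2\ge t.
\]
By continuity, we can choose $x$ with $\mu(x)=t$, which gives $X\vee z(y)=z(t)$. Since $\kappa\le1$,
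\[
t\le m(y)+x-m(x)=x-u(x-y).
\]
Thus $x\ge t$ and $x-t\ge(t-y)/5$. Finally, \eqref{eq:slope} gives $1-\kappa=(\varsigma(x)-\varsigma(y))/\varsigma(x)\ge2(t-y)/15$.

(ii) Let $\tau=(t-y)/32$ and $X=(1-\tau,t,0)$. This corresponds to $b=0$, $\kappa=1-\tau$, and $x=t/(1-\tau)\le1$. Since $x-t\ge\frac34\tau$, \eqref{eq:split} holds. Changing entries by at most $\tau$ changes the $N$-normalized standard deviation by at most $\tau$. So, by \eqref{eq:slope},
\[
\sigma(X)-\sigma(z(y))\ge(t-y)/15-\tau>\tau.
\]
The claim follows because $X_k\ge z_k(y)-\tau$ for every $k$.
\end{proof}

We now build an MDP from either version of Lemma~\ref{lem:split}. Let $t_j\triangleq\frac34+2^{-j-2}$, so that $t_0=1$ and $t_1=\frac78$. Step $h$ has the following states, listed with their intended vectors $\bV$:
\begin{itemize}
\item for each \emph{level} $j=1,\dots,h$, a state $(h,j)$ with vector $z(t_j)$, and a mirror state with vector $(t_j,1,0)$;
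\item a state $(h,0)$ of level $0$, with vector $z(1)=(1,1,0)$;
\item a dead state with vector $0$, which pays nothing and leads to the next dead state.
\end{itemize}
This makes $H(H+3)$ states. The initial state is $(1,1)$. For $h<H$, the actions are as follows.

The state $(h,j)$ with $j\ge1$ is a fork. Let $x,\kappa,b$ be given by Lemma~\ref{lem:split} for $t=t_j$ and $y=t_{j+1}$. The good action pays $0$ and leads to $(h+1,j+1)$. A decoy pays $b$ and leads to the dead state with probability $1-\kappa$. Otherwise it leads to $(h+1,j')$, where $j'$ is random with $\E\,t_{j'}=x$. We take $j'\in\{j,j-1\}$ if $x\le t_{j-1}$, and $j'\in\{j-1,0\}$ otherwise. Since $t_{j-1}-t_j=2(t_j-t_{j+1})$, \eqref{eq:split} gives
\begin{equation}
\label{eq:down}
j'\le j,\qquad \mathbb{P}(j'<j)\ge1/100.
\end{equation}
Mirror states behave in the same way, with mirror successors at positive levels. At $(h,0)$, all actions pay $0$. The first leads to $(h+1,1)$, and the others lead to its mirror.

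Agent $\ell$ holds the optimal Q-function of the MDP in which every action at step $H$ pays entry $\ell$ of the listed vector. Backward induction shows that the listed vectors are indeed $\bV$. At a fork, the good action has vector $z(t_{j+1})$ and a decoy has vector $X$, so \eqref{eq:split} applies. At level $0$, we use $(1,t_1,0)\vee(t_1,1,0)=(1,1,0)$. Since groups I and II have equal sizes, requirement (i) or (ii) also holds at the mirror states.

The true MDP is that of group I, so $V^\star(s_1)=1$. Call an episode a \emph{hit} if it is not in the dead state at step $H$. The agents keep their tables until the first hit, and adopt $Q^\star$ afterwards. Before that hit, the only nonzero residuals are at unvisited pairs, and they are at most $1$. The estimates are therefore admissible with $B=1$.

\begin{lemma}
\label{lem:survive}
Suppose that, at every fork it visits, an episode takes the good action with conditional probability at most $1/512$. Then it is a hit with probability at most $2e^{-c_0H}$, where $c_0=1/(8\cdot10^6)$.
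\end{lemma}
\begin{proof}
Let $\omega=1/4000$, so that $c_0=\omega/2000$. Define $f=0$ at dead states, $f=1+3\omega$ at level $0$, and $f=1+\omega2^j$ at level $j\ge1$. We show that the conditional mean of $f$ after one step is at most $(1-c_0)f$.

At level $j\ge2$, all lower levels have $f\le1+\frac34\omega2^j$. By \eqref{eq:down}, the conditional mean is at most
\[
1+\omega2^j\Big(\frac2{512}+\frac{511}{512}\cdot\frac{399}{400}\Big)\le f-c_02^j\le(1-c_0)f.
\]
At level $1$, \eqref{eq:split} gives $1-\kappa\ge1/800$, so the next state is dead with probability at least $1/1000$. The conditional mean is at most $(1-\frac1{1000})(1+4\omega)\le1\le(1-c_0)f$. At level $0$, it equals $1+2\omega\le(1-c_0)f$.

Since $f\ge1$ at all states that are not dead, the probability of a hit is at most $(1+2\omega)(1-c_0)^{H-1}\le2e^{-c_0H}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:three}}]
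Use version (i) of Lemma~\ref{lem:split} and a random labelling. By Lemmas~\ref{lem:blind} and \ref{lem:survive} and a union bound, the frozen process has a hit within $\lfloor e^{c_0H}/4\rfloor$ episodes with probability at most $\frac12$. The same bound then holds for some fixed labelling. The actual process agrees with the frozen one up to and including the first hit. An episode earns at most $1$ if it is a hit, and at most $0$ otherwise. Hence the expected total reward is at most $T/2$, which proves \eqref{eq:lower}.

This bound on the reward holds whichever of the three MDPs is true, and the posterior equals the prior until the first hit. For $N=3$, the prior mean of $V^\star(s_1)$ is $5/8$. The Bayesian regret is therefore at least $T/8$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gea}}]
Use version (ii) of Lemma~\ref{lem:split} and any labelling. Until the first hit, the good action has a strictly smaller index than every decoy, for every agent. So \eqref{eq:gea} selects it with probability at most $1/A$. Apply Lemma~\ref{lem:survive} and conclude as above.
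\end{proof}

\section{Proof of Theorem \ref{thm:p}}
\label{app:p}

For part (a), let $G\triangleq\lceil H^{3/\delta}\rceil$ and $N\triangleq pG+1$.

\begin{lemma}
\label{lem:match}
There is a constant $C$, depending only on $p$, such that the following holds whenever $\kappa\triangleq C(H/G)^{1/p}\le\frac12$. For each agent $k$, there are vectors $v_1^k,\dots,v_H^k$ and $y_1^k,\dots,y_{H-1}^k$ in $\mathbb{R}^N$ such that:
\begin{enumerate}
\item entry $k$ of $v_h^k$ is $1$, entry $k$ of $y_h^k$ is $0$, and all other entries of both lie in $[0,\kappa]$;
\item $y_h^k$ and $v_{h+1}^k$ have the same first $p$ moments;
\item $v_h^k=v_{h+1}^k\vee y_h^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Psi(w)\triangleq(\sum_{i=1}^p w_i^j)_{j=1}^p$ for $w\in\mathbb{R}^p$, and let $w^\circ\triangleq(1,\dots,p)/(p+1)$. The Jacobian of $\Psi$ at $w^\circ$ is a Vandermonde matrix with rescaled rows, so it is invertible. The inverse function theorem gives $\varrho\in(0,\frac1{p+1})$ and $L\ge1$ with the following property. If $\|w-w^\circ\|_\infty\le\varrho$ and $\|\xi\|_\infty\le\varrho$, then some $w'$ satisfies
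\[
\Psi(w')=\Psi(w)+\xi,\qquad\|w'-w\|_\infty\le L\|\xi\|_\infty.
\]
Take $C=(L/\varrho)^{1/p}$ and $\xi_j=1/(G\kappa^j)$, so that $\|\xi\|_\infty=\varrho/(LH)$. Set $w_H=w^\circ$. For $h=H-1,\dots,1$, obtain $w_h'$ from $w_{h+1}$ in this way, and set $w_h=w_{h+1}\vee w_h'$. Each step moves every entry by at most $\varrho/H$. All these vectors therefore stay within $\varrho$ of $w^\circ$, and have entries in $(0,1)$.

Divide the agents other than $k$ into $p$ groups of size $G$. On group $i$, let $v_h^k$ equal $\kappa w_{h,i}$ and let $y_h^k$ equal $\kappa w'_{h,i}$. Set entry $k$ as in the statement. Properties 1 and 3 are immediate. For $j\le p$, the $j$-th power sum of $y_h^k$ is
\[
G\kappa^j\Psi_j(w_h')=G\kappa^j\Psi_j(w_{h+1})+1,
\]
which is that of $v_{h+1}^k$.
\end{proof}

\begin{lemma}
\label{lem:sum}
Under Assumption~\ref{as:acc}, the sum of $e_n(s_{n,h},a_{n,h})$ over all steps of any $T'$ episodes is at most $2B\sqrt{SAHT'}$.
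\end{lemma}
\begin{proof}
A pair visited $c$ times in those episodes contributes at most $B\sum_{i=1}^ci^{-1/2}\le2B\sqrt c$. The counts add up to $HT'$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:p}(a)}]
For large $H$ we have $\kappa\le\frac12$. For every $y\in[0,\kappa]^N$ and every step $h$,
\begin{equation}
\label{eq:hub}
y=\bigvee_{\ell=1}^N\big[(y(\ell)-2\kappa)\one+2\kappa\,v_h^\ell\big].
\end{equation}
Indeed, term $\ell$ equals $y(\ell)$ at entry $\ell$, and is at most $-\kappa+2\kappa^2\le0$ at every other entry.

\emph{Step 1: The MDP.} Let $d\triangleq\lceil\log_AN\rceil$. For $0\le j<h\le H$ and each agent $k$, there is a \emph{track state} $(h,k,j)$ at step $h$. It has \emph{scale} $\zeta=(2\kappa)^j$ and intended vector $\zeta v_h^k$. The initial state is $(1,1,0)$.

For $h<H$, this state is a fork, and all its actions pay $0$. The good action leads to $(h+1,k,j)$. The decoys lead to a state with vector $\zeta y_h^k$, which is realized in one of two ways.
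\begin{itemize}
\item If $h+d+1\le H$, it is the root of an $A$-ary tree occupying steps $h+1,\dots,h+d$. Each of the $A^d$ exits is assigned to an agent, and every agent receives an exit. An exit assigned to $\ell$ pays $\zeta(y_h^k(\ell)-2\kappa)$ and leads to $(h+d+1,\ell,j+1)$.
\item Otherwise, it starts a path with zero rewards that ends at a state of step $H$, with vector $\zeta y_h^k$ and scale $\zeta$.
\end{itemize}
Rewards at step $H$ take the values $\pm1$. Agent $\ell$ holds the optimal Q-function of the MDP in which their mean is entry $\ell$ of the state's vector. By \eqref{eq:hub}, Lemma~\ref{lem:match}, and backward induction, the intended vectors equal $\bV$, and all actions at a fork have the same first $p$ moments. The number of states is polynomial in $H$.

The true MDP is that of agent $1$. Thus $V^\star(s_1)=1$, and a decoy at $(h,1,0)$ has $Q^\star=y_h^1(1)=0$.

\emph{Step 2: Admissibility.} Let $Z_n$ be the scale of the last state of episode $n$. The agents keep their tables as long as $\sum_{i<n}Z_i^2<1$, and adopt $Q^\star$ afterwards. Residuals are nonzero only at step $H$, where they are at most the scale $\zeta$ of the state. While the tables are kept, such a pair satisfies $(1+c_n)\zeta^2\le2$. Hence Assumption~\ref{as:acc} holds with $B=2$. Assumption~\ref{as:opt} holds because of agent $1$.

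\emph{Step 3: Decay of the scale.} Draw a random labelling and consider the frozen process. Let $g\triangleq A^{-(2-\delta)/p}$, so that $g<1<Ag$. We claim that if episode $n$ is at a track state of step $h$ and scale $\zeta$, then
\begin{equation}
\label{eq:scale}
\E[Z_n^2\,|\,\mathcal G_h]\le\zeta^2g^{H-d-h}.
\end{equation}
This is clear for $h\ge H-d$, since the scale never grows. For smaller $h$, Lemma~\ref{lem:blind} and backward induction bound the left side by
\[
\zeta^2g^{H-d-h}\Big(\frac1{Ag}+4\kappa^2g^{-(d+1)}\Big).
\]
Since $A^{d+1}\le A^2N$, the second term in parentheses is $O(H^{2/p}G^{-\delta/p})=O(H^{-1/p})$. The sum in parentheses is therefore at most $1$ for large $H$, which proves \eqref{eq:scale}. In particular, $\E Z_n^2\le A^2Ng^H$.

\emph{Step 4: Regret.} Let $T_0=\lfloor g^{-H}/(2A^2N)\rfloor$. By Markov's inequality, for some fixed labelling the event $\sum_{n\le T_0}Z_n^2<1$ has probability at least $\frac12$. On this event, the actual and frozen processes agree. Moreover, every episode has $Z_n<1$, so it takes a decoy at some state $(h,1,0)$. Since transitions are deterministic, its mean rewards add up to at most $0$. No episode earns more than $1$. Hence $\Reg(T)\ge T/2$ for all $T\le T_0$. As $N$ is polynomial in $H$, running the argument with $\delta/2$ in place of $\delta$ gives the stated range.
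\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:p}(b)}]
If $T\le\Lambda$, the trivial bound $2HT$ suffices, so assume $T>\Lambda$. Fix an episode, condition on the past, and drop the index $n$. Let $D^\star(s)\triangleq\max_aD(\bQ(s,a))$. We have
\[
|\widehat V_k(s)-\widehat V_\ell(s)|^p\le\sum_a|\widehat Q_k(s,a)-\widehat Q_\ell(s,a)|^p,
\]
and hence $D(\bV(s))\le A^{1/p}D^\star(s)$. Since $D$ is a seminorm that vanishes on constant vectors,
\[
D(\bQ(s,a))\le2e(s,a)+A^{1/p}\,\cP D^\star(s,a).
\]
Iterating along the policy that maximizes $D$ from step $h$ onwards gives
\begin{equation}
\label{eq:D}
D^\star(s_h)\le2A^{(H-1)/p}\,\E\Big[\sum_{i\ge h}e(s_i,a_i)\,\Big|\,s_h\Big].
\end{equation}

Jensen's inequality gives $\frac1N\sum_\ell|q_\ell-\overline q|^p\le D(q)^p$. Together with Assumption~\ref{as:opt}, this yields
\[
V^\star(s_1)\le\overline{\bV}(s_1)+(NA)^{1/p}D^\star(s_1).
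\]
It also yields
\begin{align*}
\overline{\bV}(s)-\max_a\overline{\bQ}(s,a)
&\le\frac1N\sum_\ell\max_a|\widehat Q_\ell(s,a)-\overline{\bQ}(s,a)|\\
&\le A^{1/p}D^\star(s).
\end{align*}
Finally, $\overline{\bQ}\le r+e+\cP\overline{\bV}$. Let $\pi$ maximize $\overline{\bQ}$, and let $V^\pi$ be its true value. Summing these inequalities along $\pi$,
\[
V^\star(s_1)-V^\pi(s_1)\le\E_\pi\sum_h\big[e(s_h,a_h)+2(NA)^{1/p}D^\star(s_h)\big].
\]
Let $E_0$ and $E_1$ be the expected sums of the residuals in the episode, given $h_0=H+1$ and $h_0\le H$, respectively. Algorithm~\ref{alg} follows $\pi$ before step $h_0$. So, by \eqref{eq:D}, the right side is at most
\[
E_0+4HN^{1/p}A^{H/p}E_1.
\]

We now sum over episodes and take expectations. By Lemma~\ref{lem:sum}, the terms $(1-\epsilon)E_0$ add up to at most $2B\sqrt{SAHT}$. By Lemma~\ref{lem:sum} and Jensen's inequality, the terms $\epsilon E_1$ add up to at most $2B\sqrt{SAH\epsilon T}$. An episode with $h_0\le H$ costs at most $2H$. Therefore
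\[
\Reg(T)\le2H\epsilon T+10H\sqrt{\Lambda T/\epsilon},
\]
and substituting $\epsilon=(\Lambda/T)^{1/3}$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:index}}
\label{app:index}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:index}}]
Suppose that \eqref{eq:c1} and \eqref{eq:c2} hold, and let $U_n(s)\triangleq\max_aI(\bQ_n(s,a))$. By \eqref{eq:vee} and \eqref{eq:c2}, $I(\bV_n(s))\le U_n(s)$. Together with \eqref{eq:c1} and Assumption~\ref{as:opt}, this gives $V^\star(s_1)\le U_n(s_1)$. Since $I$ is sublinear and commutes with shifts, the greedy action $a$ satisfies
\[
U_n(s)\le r(s,a)+L_Ie_n(s,a)+\cP U_n(s,a).
\]
Summing along an episode bounds its regret by $L_I\,\E\sum_he_n(s_{n,h},a_{n,h})$. Lemma~\ref{lem:sum} now gives \eqref{eq:sqrt}.

Suppose next that \eqref{eq:c1} fails at some $q$, scaled to have entries in $[-\frac12,\frac12]$. Let all actions at $s_1$ lead to a dead state. The first has estimated rewards $q$ and true reward $\max_\ell q_\ell$. The others pay a known amount strictly between $I(q)$ and $\max_\ell q_\ell$. The greedy policy never takes the first action. The tables thus remain admissible without change, and the regret is linear for all $T$.

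Suppose finally that \eqref{eq:c1} holds and \eqref{eq:c2} fails at $q,q'$. By \eqref{eq:c1}, the vector $v=q\vee q'$ is not constant. After a common shift and scaling, $\min_\ell v_\ell=0$ and $q,q'$ have entries in $[-\frac12,\frac12]$. Choose $\theta\in(0,1)$ with $\theta I(v)>\max\{I(q),I(q')\}$.

Each step has one live state and one dead state. At a live state, the first two actions have estimated rewards $q$ and $q'$ and lead to the dead state. The third pays $0$ and leads to the next live state with probability $\theta$, and to the dead state otherwise. Each agent holds the optimal Q-function for its estimated rewards. Then $\bV=v$ at every live state, and the third action has vector $\theta v$ before step $H$. The greedy policy therefore takes that action at all steps before $H$.

Let the true rewards be those of an agent with the largest entry $v_{\max}>0$ of $v$. The agents keep their tables until the live state of step $H$ is first reached, and adopt $Q^\star$ afterwards. These estimates are admissible with $B=1$. Until then, each episode earns nothing and reaches that state with probability $\theta^{H-1}$. Hence
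\[
\Reg(T)\ge v_{\max}T\,(1-T\theta^{H-1}),
\]
which proves the claim.
\end{proof}

\end{document}
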